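# Regret-based likelihood from first principles: Cox's theorem with half a negation axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern (2013) used weighted sets of probability measures to define *regret-based likelihood*, and characterized it by an axiom about set covers. That leaves open why an agent should describe her uncertainty in this way. This paper shows that assumptions in the style of Cox force her to. Keep Cox's conjunction axiom, suppose that experiments can be repeated independently, and weaken the negation axiom to say only that an event and its complement cannot both be very implausible. Then, up to rescaling, plausibility is given by a weighted set of probability measures, and conditioning is likelihood updating. Every weighted set arises in this way. Restoring the other half of the negation axiom gives probability, while that half alone leads to the Shannon capacity of graphs. A comparative version is also proved, which assumes no numbers, no conditioning, and not even a total order.

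## 1 Introduction

Halpern and Leung (2012) proposed describing an agent's uncertainty by a set of probability measures, each carrying a weight. When the agent observes something, each measure is conditioned, and its weight is multiplied by the probability it gave to the observation. Halpern (2013) extracted from this a likelihood for events. He showed that, on a finite space, it is characterized by normalization and an inequality about multiple covers of one set by others.

The cover axiom identifies the representation, but it is not much of an argument for it. An agent who is not already thinking of probability measures has no obvious reason to count how often each state is covered. The decision-theoretic axioms of Halpern and Leung are easier to interpret, but they presuppose lotteries, and hence probability. Could an agent who starts with no notion of probability be led to weighted sets of probability measures?

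For a single measure, the best-known argument of this kind is due to Cox (1946). He makes two main assumptions about a real-valued conditional plausibility $\mathrm{Pl}$. The *conjunction axiom* says that the plausibility of $E\cap E'$ is determined by that of $E'$ and that of $E$ given $E'$. The *negation axiom* says that the plausibility of $\overline E$ is a decreasing function of that of $E$. Given a richness assumption, $\mathrm{Pl}$ must be a rescaled probability (Paris 1994). Without one, the conclusion is false (Halpern 1999a).

The negation axiom, to which Shafer (2004) and others have objected, rules out ambiguity from the start. An agent who knows nothing about a coin may find both heads and tails more plausible than she would if she knew the coin to be fair. The axiom implies that there is a level $c$ such that

- an event and its complement are never both below $c$; and
- an event and its complement are never both above $c$.

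Our agent violates only the second half. The first is hard to give up, since one of the two events is going to occur.

The main result of this paper (Theorem 4.1) is that, given the conjunction axiom and the possibility of repeating experiments, **the first half holds if and only if $\mathrm{Pl}$ is, up to rescaling, given by a weighted set of probability measures with likelihood updating.** The measures, the weights, the cover axiom, and the updating rule are all derived. Unless $\mathrm{Pl}$ is a possibility measure, there is also a canonical scale, so that the width of Halpern's ambiguity interval has a meaning independent of the agent's choice of units.

The two halves together give probability (Theorem 5.1). They are not symmetric: determining what the second half alone allows includes determining the Shannon capacity of every graph (Theorem 5.4). Finally, I return to Halpern's question of what it means for one event to be more likely than another. Theorem 6.1 gives four qualitative axioms for an order on the events of a repeated experiment. A total order satisfies them exactly if it comes from a weighted set of measures under which the trials are independent. A partial order satisfies them exactly if it is the unanimous judgment of a suitable family of such sets.

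Versions of Cox's theorem are compared by Halpern (1999b). The idea of using repetition as the richness assumption appears in a preprint of Terenin and Draper (2015), and Arnborg and Sjödin (2001) use a related notion of refinability. Both keep a functional axiom for negation or disjunction. Van Horn (2017) has no such axiom, but his invariance assumptions force a uniform probability. Walley and Fine (1982) study independent repetitions of upper and lower probabilities. I know of no earlier derivation of weighted sets along these lines.

The proofs apply a crude inequality to $k$ copies of an experiment and then take $k$th roots. This device is old. Lemma 3.2 adapts Artin's (1967) proof of the triangle inequality for valuations, and Lemma 3.3 uses the covering argument of McEliece and Posner (1971) and Lovász (1975). Aubrun and Nechita (2011) characterize the $\ell_p$ norms in a similar spirit.

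Section 2 reviews regret-based likelihood, and Section 3 derives the cover axiom from independence. Sections 4 and 5 treat the two halves of the negation axiom. Section 6 deals with comparative likelihood, and Section 7 concludes.

## 2 Regret-Based Likelihood: A Review

Let $\mathcal F$ be an algebra of subsets of a set $S$, which may be infinite. Measures are nonnegative and finitely additive. A *weighted set* $\mathcal P^+$ consists of probability measures $\Pr$ on $\mathcal F$ with weights $\alpha_{\Pr}\in[0,1]$ whose supremum is 1. Its *weighted upper probability* is
$$\overline{\mathcal P}^+(E)=\sup_{\Pr}\alpha_{\Pr}\Pr(E).$$
Halpern's regret-based likelihood is $\mathcal P^+_{reg}(E)=\overline{\mathcal P}^+(\overline E)$, and his ambiguity interval for $E$ is $[1-\overline{\mathcal P}^+(E),\,\overline{\mathcal P}^+(\overline E)]$. I work with $\overline{\mathcal P}^+$ to avoid complements.

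Suppose that $\overline{\mathcal P}^+(B)>0$. *Likelihood updating* on $B$ replaces each $\Pr$ with $\Pr(B)>0$ by $\Pr(\cdot\mid B)$, with weight $\alpha_{\Pr}\Pr(B)/\overline{\mathcal P}^+(B)$. (A measure that arises in several ways gets the supremum of these weights.) The resulting set $\mathcal P^+|B$ satisfies
$$(\mathcal P^+|B)_{reg}(\overline E)=\overline{\mathcal P}^+(E\cap B)/\overline{\mathcal P}^+(B).\tag{1}$$

A *capacity* is a monotone function $g:\mathcal F\to[0,1]$ with $g(\emptyset)=0$ and $g(S)=1$. It is *subadditive* if $g(E\cup E')\le g(E)+g(E')$, and *superadditive* if the reverse inequality holds for disjoint events. I call it a *possibility measure* if $g(E\cup E')=\max(g(E),g(E'))$. In terms of $g$, Halpern's cover axiom REG3 reads as follows.

**COV.** If every state in $E$ lies in at least $n$ of $E_1,\dots,E_m$, then $n\,g(E)\le\sum_i g(E_i)$.

This property is also known as fractional subadditivity, and is strictly stronger than subadditivity (see Feige 2009). The next lemma is Halpern's characterization, extended to infinite spaces by compactness.

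**Lemma 2.1:** *A capacity $g$ is a weighted upper probability iff it satisfies COV. In that case, for every event $E$ there is a measure $\mu\le g$ with $\mu(E)=g(E)$.*

**Proof:** Every measure satisfies COV, and hence so does a supremum of measures.

Conversely, fix $E$ and a finite subalgebra $\mathcal A$ containing it. By linear programming duality, the maximum of $\mu(E)$ over measures $\mu\le g$ on $\mathcal A$ equals the minimum of $\sum_{A\in\mathcal A}y_Ag(A)$ over $y\ge0$ with $\sum_Ay_A1_A\ge1_E$. The minimum is attained at a vertex, which is rational. Clearing denominators and using COV shows that it is $g(E)$.

So the functions in the compact space $\prod_{A\in\mathcal F}[0,g(A)]$ that are additive on $\mathcal A$ and equal $g(E)$ at $E$ form a nonempty closed set. As $\mathcal A$ varies, these sets have the finite intersection property. A common point is the required $\mu$. Now give each probability measure $\Pr$ the weight $\max\{\beta:\beta\Pr\le g\}$. The case $E=S$ shows that some weight is 1. ∎

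If $g(E_n)\to0$ whenever $E_n\downarrow\emptyset$, then all the measures of positive weight are countably additive.

## 3 Deriving the Cover Axiom

Say that a finite subalgebra $\mathcal A$ is *repeatable* for a capacity $g$ if, for every $k$, there are Boolean homomorphisms $\sigma_1,\dots,\sigma_k:\mathcal A\to\mathcal F$ such that
$$g(\sigma_1E_1\cap\dots\cap\sigma_kE_k)=g(E_1)\cdots g(E_k)\qquad\text{for all }E_1,\dots,E_k\in\mathcal A.$$
Think of $\sigma_jE$ as the event that $E$ occurs in the $j$th copy of the experiment. I call the event on the left a *box*, and denote it $[E_1,\dots,E_k]$. A box whose sides are atoms of $\mathcal A$ is a *cell*. The capacity $g$ is repeatable if every finite subalgebra is.

**Example 3.1:** Given $\mathcal P^+$ on $S$, equip $S^\infty$ with the algebra generated by events about single coordinates. If $A$ depends only on the first $n$ coordinates, let
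$$g^\infty(A)=\sup_{\Pr_1,\dots,\Pr_n}\alpha_{\Pr_1}\cdots\alpha_{\Pr_n}\,({\Pr}_1\times\dots\times{\Pr}_n)(A).$$
This does not depend on the choice of $n$. It defines a subadditive capacity that is invariant under shifts and agrees with $\overline{\mathcal P}^+$ on each coordinate. If $A$ and $B$ depend on disjoint sets of coordinates, then $g^\infty(A\cap B)=g^\infty(A)g^\infty(B)$. So $g^\infty$ is repeatable. ∎

Each coordinate here gets its own measure. A copy of an experiment is thus a new coin about which the agent has the same information. Repeatability does not prevent her from learning about one coin by tossing it many times.

**Lemma 3.2:** *Let $g$ be a repeatable capacity.*

*(a) If $g(E\cup E')\le2\max(g(E),g(E'))$ for all $E,E'$, then $g$ is subadditive.*

*(b) If $g(E\cup E')\ge2\min(g(E),g(E'))$ for all disjoint $E,E'$, then $g$ is superadditive.*

**Proof:** Let $a=g(E)$ and $b=g(E')$. The box with $k$ sides equal to $E\cup E'$ is the union of the boxes with sides $E$ or $E'$. The $\binom kj$ boxes with $E$ in exactly $j$ places each have value $a^jb^{k-j}$.

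For (a), merging events in pairs shows that $g(A_1\cup\dots\cup A_t)\le2t\max_ig(A_i)$. Apply this for each $j$, and then to the $k+1$ resulting unions:
$$g(E\cup E')^k\le4(k+1)\max_j\binom kja^jb^{k-j}\le4(k+1)(a+b)^k.$$
Take $k$th roots and let $k\to\infty$.

For (b), merging in pairs shows that $g(A_1\cup\dots\cup A_t)\ge(t/2)\min_ig(A_i)$ for pairwise disjoint events. The boxes are now pairwise disjoint, so
$$g(E\cup E')^k\ge\frac12\max_j\binom kja^jb^{k-j}\ge\frac{(a+b)^k}{2(k+1)}.$$
Again take $k$th roots. ∎

**Lemma 3.3:** *A subadditive capacity satisfies COV on every repeatable subalgebra.*

**Proof:** Suppose that the subalgebra has $r$ atoms, and that $E_1,\dots,E_m$ cover $E\neq\emptyset$ at least $n\ge1$ times. Form a random box $[E_{i_1},\dots,E_{i_k}]$ by choosing the indices independently and uniformly. Its expected value under $g$ is $(\frac1m\sum_ig(E_i))^k$.

The box $[E,\dots,E]$ is a union of at most $r^k$ cells. Each lies in the random box with probability at least $(n/m)^k$. Draw
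$$T=\lceil(m/n)^k(k\ln r+1)\rceil$$
random boxes independently. They fail to cover $[E,\dots,E]$ with probability at most $r^ke^{-T(n/m)^k}\le1/e$. When they do cover it, their values sum to at least $g(E)^k$. Taking expectations,
$$\frac12\,g(E)^k\le T\Big(\frac1m\sum_ig(E_i)\Big)^k\le(k\ln r+2)\Big(\frac1n\sum_ig(E_i)\Big)^k.$$
Taking $k$th roots and letting $k\to\infty$ gives COV. ∎

**Theorem 3.4:** *(a) A repeatable capacity $g$ is a weighted upper probability iff $g(E\cup E')\le2\max(g(E),g(E'))$ for all $E,E'$.*

*(b) An arbitrary capacity $g$ on $S$ is a weighted upper probability iff some subadditive capacity on $S^\infty$ gives every cylinder $E_1\times\dots\times E_k\times S\times\cdots$ the value $g(E_1)\cdots g(E_k)$.*

**Proof:** In (a), necessity follows from subadditivity, and sufficiency from Lemmas 3.2(a), 3.3, and 2.1. In (b), necessity is Example 3.1. For sufficiency, apply Lemma 3.3 to finite algebras of events about the first coordinate, and then use Lemma 2.1. ∎

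Thus the cover axiom says precisely that the union bound is compatible with independent repetition.

## 4 Characterizing Regret-Based Likelihood in the Style of Cox

So far, plausibilities have come on a scale on which it makes sense to multiply them. I now drop that assumption. Suppose that an agent assigns a number $\mathrm{Pl}(E\mid B)\in[0,1]$ to each event $E$ and each non-null event $B$. Here $S$ is non-null, $\mathrm{Pl}(E)$ abbreviates $\mathrm{Pl}(E\mid S)$, and $B$ is *null* if $\mathrm{Pl}(B)=0$. Consider the following properties.

**C1.** $\mathrm{Pl}(\emptyset\mid B)=0$ and $\mathrm{Pl}(B\mid B)=1$. If $E\cap B\subseteq E'$, then $\mathrm{Pl}(E\mid B)\le\mathrm{Pl}(E'\mid B)$.

**C2.** There is a continuous $F:[0,1]^2\to[0,1]$, strictly increasing in each argument on $(0,1]^2$, such that, whenever $E'\cap B$ is non-null,
$$\mathrm{Pl}(E\cap E'\mid B)=F\big(\mathrm{Pl}(E\mid E'\cap B),\,\mathrm{Pl}(E'\mid B)\big).$$

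**C3.** For every finite subalgebra $\mathcal A$, there is a Boolean homomorphism $\sigma:\mathcal A\to\mathcal F$ such that, for all $E,B\in\mathcal A$ with $B$ non-null,
$$\mathrm{Pl}(\sigma E\mid B)=\mathrm{Pl}(E)=\mathrm{Pl}(E\mid\sigma B).$$

C2 is Cox's conjunction axiom, with the regularity conditions used by Paris (1994). Associativity of $F$ is not assumed. C3 says that every finite experiment has a copy with the same plausibilities, and that neither is informative about the other. (The first equation shows that $\sigma$ preserves unconditional plausibility, so $\sigma B$ is non-null.)

The first half of the negation axiom is the following.

**N1.** There is a $c>0$ such that $\max(\mathrm{Pl}(E\mid B),\mathrm{Pl}(\overline E\mid B))\ge c$ for all $E$ and all non-null $B$.

The constant may be as small as we like. A *rescaling* is a continuous increasing bijection of $[0,1]$.

**Theorem 4.1:** *Suppose that $\mathrm{Pl}$ satisfies C1–C3. Then it satisfies N1 iff there are a rescaling $\varphi$ and a weighted set $\mathcal P^+$ such that, for all $E$ and all non-null $B$,*
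$$\varphi(\mathrm{Pl}(E\mid B))=(\mathcal P^+|B)_{reg}(\overline E).\tag{2}$$
*Moreover, for every weighted set on any space $S$, the right side of (2) extends to a function on $S^\infty$ that satisfies C1–C3 and N1.*

**Proof:** If (2) holds, then subadditivity gives N1 with $c=\varphi^{-1}(1/2)$. For the last claim, take $\mathrm{Pl}(A\mid B)=g^\infty(A\cap B)/g^\infty(B)$, with $F(x,y)=xy$, $c=1/2$, and $\sigma$ a sufficiently long shift.

Now assume C1–C3 and N1. Most of the work lies in constructing the scale, since nothing guarantees that the range of $\mathrm{Pl}$ is dense. Note that $F$ is positive on $(0,1]^2$, and that $F(\cdot,y)$ is strictly increasing on all of $[0,1]$ if $y>0$. Since $\mathrm{Pl}(E\cap B)=F(\mathrm{Pl}(E\mid B),\mathrm{Pl}(B))$, comparison with $E=\emptyset$ shows that $\mathrm{Pl}(E\mid B)=0$ iff $E\cap B$ is null.

*Step 1: unconditional values.* Let $M$ be the set of positive values $\mathrm{Pl}(E)$, and write $x*y$ for $F(x,y)$. For non-null $E$ and $B$, take $\sigma$ as in C3 for an algebra containing both. Applying C2 in the two possible orders gives
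$$\mathrm{Pl}(\sigma E\cap B)=\mathrm{Pl}(E)*\mathrm{Pl}(B)=\mathrm{Pl}(B)*\mathrm{Pl}(E).\tag{3}$$
So $*$ is a commutative operation on $M$, and taking $B=S$ shows that 1 is an identity.

Given $x,y,z\in M$, choose $C$ with $\mathrm{Pl}(C)=z$. By C3, there is a $B$ with $\mathrm{Pl}(B\mid C)=y$, and then an $A$ with $\mathrm{Pl}(A\mid B\cap C)=x$. Computing $\mathrm{Pl}(A\cap B\cap C)$ in two ways gives $x*(y*z)=(x*y)*z$. Since $*$ is strictly monotone, $M$ embeds in its group of fractions $\Gamma$, a totally ordered abelian group. In Steps 2 and 3, quotients are taken in $\Gamma$.

*Step 2: conditional values.* Let $R$ be the set of all positive values of $\mathrm{Pl}(\cdot\mid\cdot)$. Take $w=\mathrm{Pl}(E\mid B)$ and $w'=\mathrm{Pl}(E'\mid B')$ in $R$. By C1, we may assume that $E\subseteq B$ and $E'\subseteq B'$. Apply C3 to the algebra generated by these four events. Then
$$w*\mathrm{Pl}(B)=\mathrm{Pl}(E)=\mathrm{Pl}(\sigma E\mid B')=\mathrm{Pl}(\sigma E\mid\sigma B\cap B')*\mathrm{Pl}(B),$$
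so $\mathrm{Pl}(\sigma E\mid\sigma B\cap B')=w$. Let $d=\mathrm{Pl}(B)*\mathrm{Pl}(B')$. By C2 and (3), $\mathrm{Pl}(E)*\mathrm{Pl}(B')=w*d$. Symmetrically, $\mathrm{Pl}(E')*\mathrm{Pl}(B)=w'*d$. Hence $w\le w'$ iff $\mathrm{Pl}(E)/\mathrm{Pl}(B)\le\mathrm{Pl}(E')/\mathrm{Pl}(B')$. It follows that
$$\iota(\mathrm{Pl}(E\mid B))=\mathrm{Pl}(E\cap B)/\mathrm{Pl}(B)\tag{4}$$
defines a strictly increasing map $\iota:R\to\Gamma$ that is the identity on $M$. Moreover, by C2,
$$\mathrm{Pl}(\sigma E\cap E'\mid\sigma B\cap B')=\mathrm{Pl}(\sigma E\mid\sigma B\cap E')*\mathrm{Pl}(E'\mid\sigma B\cap B').$$
By (3) and (4), $\iota$ maps the factors on the right to $\iota(w)$ and $\iota(w')$, so they are $w$ and $w'$. It maps the left side to $\iota(w)*\iota(w')$. Thus $R$ is closed under $*$, and we may identify it with an ordered submonoid of $\Gamma$.

*Step 3: $\Gamma$ is Archimedean.* If not, there are $x<y$ and $z$ in $M$ such that $\gamma=x/y$ satisfies $\gamma^{*n}\ge z$ for all $n$. (The bound can be taken in $M$ because $z/z'\ge z$ for $z,z'\in M$.) Choose events $E_n$ and $E_n'$ with plausibilities $x^{*n}$ and $y^{*n}$, and let
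$$u_n=\mathrm{Pl}(E_n\mid E_n\cup E_n'),\qquad v_n=\mathrm{Pl}(E_n'\mid E_n\cup E_n').$$
By (4), $u_n=\gamma^{*n}*v_n\le v_n$. So C1 and N1 give $v_n\ge c$, and therefore $u_n\ge z*v_n\ge F(z,c)>0$.

Pass to a subsequence along which the real numbers $u_n$ and $v_n$ converge. The limits are positive, and $F$ is continuous and strictly increasing. So for all large $m$ and $n$ in the subsequence,
$$x*u_m<y*u_n\qquad\text{and}\qquad x*v_n<y*v_m.$$
Multiplying these inequalities in $\Gamma$ gives $\gamma^{*(m+2)}<\gamma^{*n}$. Since $\gamma<1$, this is false when $n\ge m+2$.

By Hölder's theorem (see Fuchs 1963), an Archimedean totally ordered group has an order-preserving embedding in the multiplicative group of positive reals, unique up to a positive power. Restricting it gives a strictly increasing $\varphi:R\to(0,1]$ with $\varphi(w*w')=\varphi(w)\varphi(w')$.

*Step 4: $\varphi$ extends to a rescaling.* This is clear if $R=\{1\}$. Otherwise, fix $x<1$ in $R$. The powers $x^{*i}$ decrease to a limit $\ell$ with $F(x,\ell)=\ell=F(1,\ell)$, so $\ell=0$. Hence $\varphi(w)\to0$ as $w\to0$.

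Let $\overline R$ be the closure of $R$ in $(0,1]$. By continuity, it is a commutative monoid under $*$. Suppose that $w_n\in R$ and $w_n\to t>0$. Given $j\ge1$, choose $i\ge0$ with $x^{*(i+1)}<t^{*j}\le x^{*i}$. For all large $n$,
$$\varphi(x)^{i+1}<\varphi(w_n)^j<\varphi(x)^{i-1}.$$
So the ratio of $\limsup\varphi(w_n)$ to $\liminf\varphi(w_n)$ is at most $\varphi(x)^{-2/j}$ for every $j$. Thus $\varphi$ extends to a continuous, nondecreasing, multiplicative function on $\overline R$.

Suppose that $t<t'$ in $\overline R$ and $\varphi(t)=\varphi(t')$. Then $\varphi$ is constant between $t^{*3}$ and $(t')^{*3}$. This open interval contains the distinct points $t*t*t'$ and $t*t'*t'$ of $\overline R$, and hence two points of $R$, a contradiction. So $\varphi$ is strictly increasing on $\overline R$. Set $\varphi(0)=0$ and interpolate linearly across the gaps of $\overline R$.

*Step 5: the representation.* Let $g(E)=\varphi(\mathrm{Pl}(E))$. This is a capacity, and (4) gives
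$$\varphi(\mathrm{Pl}(E\mid B))=g(E\cap B)/g(B).\tag{5}$$
By (3), $g(\sigma E\cap B)=g(E)g(B)$; this also holds if $E$ or $B$ is null. Applying C3 repeatedly, each time to the algebra generated by all the copies made so far, shows that $g$ is repeatable.

None of this is affected if we replace $\varphi$ by a positive power, so we may assume that $\varphi(c)\ge1/2$. Then N1, applied with $B=E\cup E'$, gives $g(E\cup E')\le2\max(g(E),g(E'))$. By Theorem 3.4(a), $g=\overline{\mathcal P}^+$ for some $\mathcal P^+$. Now (1) and (5) give (2). ∎

How much freedom is there in the scale? For a $g$ that represents $\mathrm{Pl}$ as in Theorem 4.1, let
$$\lambda(g)=\inf\left\{\frac{\max(g(E),g(E'))}{g(E\cup E')}:g(E\cup E')>0\right\}\in[1/2,1].$$

**Proposition 4.2:** *The weighted upper probabilities that represent $\mathrm{Pl}$ are exactly the powers $g^p$ with $p>0$ and $\lambda(g)^p\ge1/2$. Unless $g$ is a possibility measure, exactly one of them has $\lambda=1/2$. Its ambiguity intervals are contained in those of all the others.*

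**Proof:** By C3, any rescaling satisfying (2) is multiplicative on $M$, and so extends to an order-preserving embedding of $\Gamma$. By Hölder's theorem, it is a power of $\varphi$ on $M$. By Theorem 3.4(a), $g^p$ is a weighted upper probability iff $\lambda(g)^p\ge1/2$. Finally, $\lambda(g)=1$ iff $g$ is a possibility measure. Otherwise there is a largest admissible $p$, and it gives the pointwise smallest function. ∎

In this canonical scale there are conditional events whose ambiguity intervals lie arbitrarily close to the single point $1/2$. So nearly fair coins, which were not assumed to exist, turn out to exist and to calibrate the scale.

In place of C3, Paris assumes *density*: the triples $(\mathrm{Pl}(E_3\mid E_2),\mathrm{Pl}(E_2\mid E_1),\mathrm{Pl}(E_1\mid E_0))$ with $E_3\subseteq E_2\subseteq E_1\subseteq E_0$ are dense in $[0,1]^3$. That would not suffice here. The following example uses a standard set system, in the spirit of the pathological submeasures of Herer and Christensen (1975).

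**Example 4.3:** Let $S_m$ consist of the $m$-element subsets of $\{1,\dots,2m\}$, and let $A_{m,i}$ consist of those containing $i$. Let $S$ be the disjoint union of $[0,1)$ and all the $S_m$. The events are the sets that meet $[0,1)$ in a finite union of intervals $[a,b)$. Let $\tau_m(E)$ be the least number of sets $A_{m,i}$ that cover $E\cap S_m$, so that $\tau_m(S_m)=m+1$. Define
$$g(E)=\max\Big(\mathrm{length}(E\cap[0,1)),\ \sup_m\frac{\tau_m(E)}{m+1}\Big).$$
This is a subadditive capacity, so $\mathrm{Pl}(E\mid B)=g(E\cap B)/g(B)$ satisfies C1, C2, and N1. Nested intervals give density. But the $2m$ sets $A_{m,i}$ cover $S_m$ exactly $m$ times. If $\varphi\circ g$ satisfied COV, we would have $\varphi(1/(m+1))\ge1/2$ for all $m$, which is impossible for a rescaling. ∎

## 5 The Other Half of the Negation Axiom

Cox's negation axiom and its second half are as follows.

**NEG.** There is a nonincreasing function $H$ such that $\mathrm{Pl}(\overline E\mid B)=H(\mathrm{Pl}(E\mid B))$ for all $E$ and all non-null $B$.

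**N2.** There is a $c'<1$ such that $\min(\mathrm{Pl}(E\mid B),\mathrm{Pl}(\overline E\mid B))\le c'$ for all $E$ and all non-null $B$.

The next theorem justifies calling N1 and N2 the halves of NEG. It shows that, given C3, Cox's conclusion needs no functional relation between an event and its complement. A single level of "even odds" is enough.

**Theorem 5.1:** *If $\mathrm{Pl}$ satisfies C1–C3, then the following are equivalent:*

*(a) NEG holds;*

*(b) N1 and N2 hold with $c=c'$;*

*(c) $\varphi(\mathrm{Pl}(E\mid B))=\Pr(E\mid B)$ for some rescaling $\varphi$ and probability measure $\Pr$.*

**Proof:** Assume (a). Let $a$ be the supremum of the minima in N2, and $b$ the infimum of the maxima in N1. We cannot have $\min(x,H(x))>\max(y,H(y))$, since $x>y$ implies $H(x)\le H(y)$. So $a\le b$. If $b=0$, then $a=0$, so every complementary pair of values contains a 0. Since $H(0)=1$, it also contains a 1, contradicting $b=0$. Similarly, $a<1$. Any point of $[a,b]\cap(0,1)$ can serve as both $c$ and $c'$.

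Assume (b). Construct $\varphi$ as in Theorem 4.1, and replace it by the power with $\varphi(c)=1/2$. Then $g=\varphi\circ\mathrm{Pl}$ is repeatable and satisfies (5). By N1 and N2, both parts of Lemma 3.2 apply, so $g$ is additive. This gives (c).

Finally, (c) gives (a) with $H(x)=\varphi^{-1}(1-\varphi(x))$. ∎

If the two constants are allowed to differ, then ambiguity is possible but bounded. This turns out to be exactly the case in which weights can also be used in the maxmin way. Following the form of Chateauneuf and Faro's (2009) confidence model, call $h$ a *weighted lower probability* if $h(E)=\inf_{\Pr}\Pr(E)/\beta_{\Pr}$, for a set of probability measures with positive weights $\beta_{\Pr}$ whose supremum is 1. Kalton and Montgomery-Smith (1993) prove related results, up to constant factors, for submeasures with a superadditive power.

**Theorem 5.2:** *Suppose that $\mathrm{Pl}$ satisfies C1–C3 and N1, and is represented by the weighted upper probability $g$. Then N2 holds iff some positive power of $g$ is a weighted lower probability.*

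**Proof:** A weighted lower probability is superadditive, which gives N2. Conversely, choose $q\ge1$ with $\varphi(c')^q\le1/2$, and let $h=g^q$. By Lemma 3.2(b), $h$ is superadditive. I claim that if $E_1,\dots,E_m\subseteq E$ and no state lies in more than $n$ of them, then
$$\sum_ih(E_i)\le n\,h(E).\tag{6}$$

We may assume that $m\ge n\ge1$ and that $\eta=\frac1m\sum_ih(E_i)>0$. Suppose that these events and $E$ generate an algebra with $r$ atoms. Draw $T=\lfloor(m/n)^k\rfloor$ random boxes $Z_1,\dots,Z_T$ as in Lemma 3.3. The number $X$ of them containing a given nonempty cell is binomial with mean at most 1, so $2^X$ has mean at most $e$. Let $L=\lceil\log_2(2e(r/\eta)^k)\rceil$. By Markov's inequality, the probability that some nonempty cell lies in more than $L$ boxes is at most $\eta^k/2$.

The sum $Y=\sum_th(Z_t)$ is at most $T$ and has mean $T\eta^k$. So we can fix an outcome in which $Y\ge T\eta^k/2$ and no nonempty cell lies in more than $L$ boxes.

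Now assign each nonempty covered cell uniformly at random to one of the indices $t$ such that $Z_t$ contains it. This produces disjoint events $Z_t'\subseteq Z_t$. By Lemma 2.1, there is a measure $\mu_t\le g$ with $\mu_t(Z_t)=g(Z_t)$. The mean of $\mu_t(Z_t')$ is at least $g(Z_t)/L$. So, by Jensen's inequality, the mean of $h(Z_t')$ is at least $h(Z_t)/L^q$. All the $Z_t'$ lie in $[E,\dots,E]$, so superadditivity gives
$$h(E)^k\ge T\eta^k/(2L^q).$$
Since $L=O(k)$, taking $k$th roots proves (6).

Fix $E$. On a finite subalgebra containing $E$, minimize the total mass of a measure that dominates $h$ on subsets of $E$. The dual program is a fractional packing problem, whose value is $h(E)$ by (6). By compactness, as in Lemma 2.1, there is a measure $\nu_E$ on $\mathcal F$ such that
$$\nu_E(S)=\nu_E(E)=h(E)\qquad\text{and}\qquad\nu_E(A)\ge h(A\cap E)\text{ for all }A.$$
Given $\epsilon>0$, choose $K$ with $(a+b)^q\le(1+\epsilon)a^q+Kb^q$ for all $a,b\ge0$. Since $g$ is subadditive, $\nu=(1+\epsilon)\nu_E+K\nu_{\overline E}$ dominates $h$ everywhere. Also, $\nu(E)=(1+\epsilon)h(E)$. So $h$ is the infimum of the measures that dominate it. Each has the form $\Pr/\beta$ with $0<\beta\le1$, and $\nu_S$ has $\beta=1$. ∎

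**Example 5.3:** Let $\rho$ be the fair-coin measure on $\{0,1\}^\infty$. For a cylinder $E\subseteq\{0,1\}^\infty\times\{0,1\}^\infty$ with sections $E_x$, let $g(E)=\int\sqrt{\rho(E_x)}\,d\rho(x)$, and define $\mathrm{Pl}$ by ratios. Then C1–C3 hold. For disjoint events,
$$g(E\cup E')\le g(E)+g(E')\le\sqrt2\,g(E\cup E'),$$
so N1 and N2 hold too. NEG fails, since both $(1/2,1/2)$ and $(1/\sqrt2,1/\sqrt2)$ occur as complementary pairs of values. ∎

By symmetry with Theorem 4.1, one might expect N2 alone to characterize weighted lower probability. It does not. For the rest of the paper, let $S$ be finite, and let the value of a capacity at a subset of $S^k$ mean its value at the corresponding cylinder in $S^\infty$. Call a capacity $h$ on $S^\infty$ *multiplicative* if $h(A\times B)=h(A)h(B)$ for all $A\subseteq S^k$ and $B\subseteq S^l$. If $h$ is multiplicative and superadditive, then its ratios satisfy C1–C3 and N2.

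Recall that the Shannon capacity $\Theta(G)$ of a graph $G$ is the limit of the $k$th root of the independence number of its $k$th strong power $G^k$. Zuiddam (2019, Theorem 1.1) proved that, for every $G$, there is a nonnegative graph parameter $f$ with $f(G)=\Theta(G)$ that is additive under disjoint union, multiplicative under strong product, equal to 1 on a single vertex, and no larger on an induced subgraph than on the whole graph. The upper bound in the next theorem is the argument that Acín et al. (2015) use for the exclusivity principle in quantum foundations.

**Theorem 5.4:** *Let $E_1,\dots,E_m$ be nonempty subsets of $S$, and let $G$ be the graph on $\{1,\dots,m\}$ that joins $i\neq j$ if $E_i\cap E_j\ne\emptyset$. The maximum of $\min_ih(E_i)$ over multiplicative superadditive capacities $h$ is $1/\Theta(G)$.*

**Proof:** The vertices of $G^k$ index the boxes $E_{i_1}\times\dots\times E_{i_k}$, and distinct vertices are adjacent iff their boxes meet. An independent set of size $t$ gives $t$ disjoint boxes, so $t\,(\min_ih(E_i))^k\le1$. This proves the upper bound.

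For the lower bound, take $f$ as above. For $A\subseteq S^k$, let $G_A$ be the subgraph of $G^k$ induced by the boxes contained in $A$, and set $h(A)=f(G_A)/f(G)^k$. The graph $G_{A\times B}$ is the strong product of $G_A$ and $G_B$. So $h$ is a well-defined multiplicative capacity. If $A,B\subseteq S^k$ are disjoint, then $G_A$ and $G_B$ have no common vertices and no edges between them, so $h$ is superadditive. Finally, $G_{E_i}$ has a vertex, so $h(E_i)\ge1/\Theta(G)$. ∎

For example, the three two-element subsets of a three-element space can all have plausibility 1. No rescaling of such a function is a weighted lower probability, since every weight would be at most $2/3$. For the five sets $\{i,i+1\}\subseteq\mathbb Z_5$, the maximum is $1/\sqrt5$, by Lovász (1979). So no system of linear inequalities with rational coefficients that is finite for each $S$ can describe the one-trial restrictions of these capacities. Every graph is an intersection graph, so a full description would determine every Shannon capacity.

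## 6 Relative Ordering of Events

An agent may object to two further assumptions of Section 4. She may not use numbers, or even regard all events as comparable. She may also reject C2, as she would if she conditioned a set of measures without reweighting them. Neither assumption is needed to arrive at weighted sets.

In this section, an *event* is a subset of $S^n$ for some $n\ge1$. The product $E\times E'$ says that $E$ occurs, and that $E'$ occurs in fresh copies of the experiment. Read $E\preceq E'$ as "$E$ is at most as plausible as $E'$". (Halpern's ordering by regret is the conjugate one: $E$ is at least as likely as $E'$ if $\overline E\preceq\overline{E'}$.) Write $\sim$ for the associated equivalence, and call $E$ *null* if $E\preceq\emptyset$.

**Q1.** $\preceq$ is transitive, $S$ is non-null, and $E\preceq E'$ whenever $E\subseteq E'\subseteq S^n$.

**Q2.** $E\times S\sim E$ and $E\times E'\sim E'\times E$. If $C$ is non-null, then $E\preceq E'$ iff $E\times C\preceq E'\times C$.

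**Q3.** If $C$ is non-null and $E^k\times C\preceq(E')^k$ for infinitely many $k$, then $E\preceq E'$.

**Q4.** There is a non-null $D$ such that, for all $E,E'\subseteq S^n$ and all $C$, if $E\preceq C$ and $E'\preceq C$, then $(E\cup E')\times D\preceq C$.

Q2 expresses independence, and Q3 is an Archimedean axiom. Q4 corresponds to N1. It says that whatever is gained by merging two events can be offset by requiring one fixed independent event as well. There is no additivity axiom, and no axiom about covers.

Call a nonempty family $\mathcal G$ of multiplicative weighted upper probabilities *uniform* if its members vanish on the same events, and there is an event $D$ on which they are positive such that each $g\in\mathcal G$ either has $g(D)\le1/2$ or is a possibility measure. A one-element family is always uniform. If $g$ takes a value in $(0,1)$, a power of that event serves as $D$. Otherwise, $g$ is a possibility measure.

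**Theorem 6.1:** *The relation $\preceq$ satisfies Q1–Q4 iff there is a uniform family $\mathcal G$ such that*
$$E\preceq E'\quad\text{iff}\quad g(E)\le g(E')\text{ for all }g\in\mathcal G.$$
*It is, in addition, total iff $\mathcal G$ can be taken to have one element.*

The proof uses standard facts about ordered groups with a unit (see Goodearl 1986 and, for ordered monoids, Fritz 2017). The new point is that Q4 is inherited by every extreme functional.

**Proof:** Given $\mathcal G$, Q1 and Q2 are immediate, and Q3 follows by taking $k$th roots. Q4 holds because every $g\in\mathcal G$ satisfies
$$g(E\cup E')\,g(D)\le\max(g(E),g(E')).\tag{7}$$

Conversely, assume Q1–Q4. By Q1 and Q2, a product is null iff one of its factors is. So, by Q4 with $C=\emptyset$, a union of two null events is null.

By Q2, the non-null events modulo $\sim$ form a cancellative, partially ordered, commutative monoid. Let $\Gamma$ be its group of differences, written additively, and let $v(E)$ be the image of $E$. Thus $v(S)=0$, $v(E\times E')=v(E)+v(E')$, and $v(E)\le v(E')$ iff $E\preceq E'$. By Q3 with $C=S$, if $x\in\Gamma$ and $kx\ge0$ for some $k\ge1$, then $x\ge0$. So $\Gamma$ embeds, with its order, in the ordered rational vector space $V=\Gamma\otimes\mathbb Q$.

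Let $U$ be the product of the non-null singletons of $S$, and let $u=-v(U)$. A non-null $E\subseteq S^n$ contains a non-null point, so $-nu\le v(E)\le0$. If $u=0$, all non-null events are equivalent, and their indicator function is a multiplicative possibility measure that represents $\preceq$. So assume that $u\neq0$. Every element of $V$ lies between two multiples of $u$.

Let $\Psi$ be the set of order-preserving $\mathbb Q$-linear maps $\psi:V\to\mathbb R$ with $\psi(u)=1$. It is convex, and compact under pointwise convergence. Applying the Hahn–Banach theorem to the sublinear function $p(x)=\inf\{t\in\mathbb Q:x\le tu\}$ gives $p(x)=\max_{\psi\in\Psi}\psi(x)$. By the Krein–Milman theorem, the maximum is attained at an extreme point.

For each extreme $\psi$, let $g_\psi(E)=e^{\psi(v(E))}$ if $E$ is non-null, and $g_\psi(E)=0$ otherwise. This is a multiplicative capacity that respects $\preceq$. Suppose that $E$ and $E'$ are non-null and that $g_\psi(E)\le g_\psi(E')$ for all extreme $\psi$. Then $p(v(E)-v(E'))\le0$, so $k(v(E)-v(E'))\le u$ for all $k$. That is, $E^k\times U\preceq(E')^k$, and Q3 gives $E\preceq E'$. The cases with a null event are immediate, so the $g_\psi$ represent $\preceq$.

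It remains to prove (7) for $g_\psi$. If either event is null, it follows directly from Q4, with $C$ the other event. So let $E,E'\subseteq S^n$ be non-null. I first show that, for all $x\in V$,
$$\text{if }v(E)\le x\text{ and }v(E')\le x,\text{ then }v(E\cup E')+v(D)\le x.\tag{8}$$
If $x=v(C)-v(C')\in\Gamma$, this is Q4 applied to $E\times C'$ and $E'\times C'$. In general, choose $k\ge1$ with $kx\in\Gamma$. Each of the $2^k$ products with $k$ factors $E$ or $E'$ has image at most $kx$. Merge them in pairs, in $k$ rounds, using the case already proved. This gives $kv(E\cup E')\le kx-kv(D)$, and hence (8).

Next, define $q(a,b)=\inf\{\psi(x):x\ge a,\ x\ge b\}$, a finite sublinear function on $V^2$. Fix $a$ and $b$. By the Hahn–Banach theorem, there are linear $\psi_1,\psi_2$ such that $\psi_1(y)+\psi_2(z)\le q(y,z)$ for all $y,z$, with equality at $(a,b)$. Both preserve order, since $q(y,0)=q(0,y)\le0$ for $y\le0$. Since $q(y,y)=\psi(y)$, we have $\psi_1+\psi_2\le\psi$, and so $\psi_1+\psi_2=\psi$ by linearity.

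Let $t=\psi_1(u)\in[0,1]$. Since $\psi$ is extreme, $\psi_1=t\psi$ and $\psi_2=(1-t)\psi$. (For $t=0$ or $1$, note that an order-preserving linear map that vanishes at $u$ is zero.) Therefore
$$q(a,b)=t\psi(a)+(1-t)\psi(b)\le\max(\psi(a),\psi(b)).$$
Taking $a=v(E)$ and $b=v(E')$ and using (8) gives (7).

If $g_\psi(D)=1$, then (7) says that $g_\psi$ is a possibility measure. Otherwise, replace $g_\psi$ by the power with $g_\psi(D)=1/2$, which orders events in the same way. In both cases, Theorem 3.4(a) shows that $g_\psi$ is a weighted upper probability. These functions form the required uniform family.

Finally, if $\preceq$ is total, then so is the order on $V$. Every $\psi\in\Psi$ then equals $p$, and the family has one element. The converse is clear. ∎

## 7 Conclusion

Weighted sets of probability measures were introduced as a convenient way of combining ambiguity with learning. I have shown that they also follow from assumptions that make no mention of probability. An agent who accepts Cox's conjunction axiom, can imagine independent copies of her experiments, and never finds an event and its complement both very implausible is using regret-based likelihood with likelihood updating, possibly on an unusual scale.

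The assumptions do have content. The strict monotonicity in C2 excludes $F=\min$, as it does in Paris's treatment. Unless plausibility is two-valued, C3 requires infinitely many events, so for a finite domain the theorem says which assignments can be extended to repeated trials. Example 4.3 shows that density cannot take its place.

One question that I have not settled is whether equally simple axioms single out unweighted sets. A natural candidate is to require that $g$ be subadditive, that its conjugate $1-g(\overline E)$ be superadditive, and that both be multiplicative. I do not know whether this forces $g$ to be an upper probability.
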